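\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\gm}{\gamma}
\newcommand{\dt}{\delta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gn}[1]{\|#1\|_{2,1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{A Note on the Exact Order of the Risk of\\
Hard-Margin Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
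\maketitle

\begin{abstract}
We determine, up to absolute constants, the worst-case generalisation error of
the classifier returned by hard-margin multiple kernel learning. With $p$ base
kernels, margin $\gm$ and $m\ge p$ examples, it is of order
$\min\{1,\ln^2(e+p\gm^2)/(\gm^2m)\}$. We also give the order for $m<p$.
Hussain, Shawe-Taylor and Marchand had to replace an \emph{additive} dependence
on $\ln p$ by a \emph{multiplicative} one. Our lower bound shows that, at the
rate $1/m$ of separable problems, even this is too optimistic: the logarithm
must be \emph{squared}. Our upper bound shows that nothing worse happens, so the
factor $\ln m$ of uniform margin bounds disappears. It also gives a bound that
is additive in the margin term and the cost of choosing the active kernels.
\end{abstract}

\section{Introduction}

Multiple kernel learning (MKL) maximises the margin jointly over a classifier
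and a convex combination of $p$ base kernels; see \cite{l-04,sbd-06} for
background. A risk bound in which $\ln p$ is added to the margin term was
announced in \cite{hs-11}. Hussain, Shawe-Taylor and Marchand \cite{hsm-11}
corrected its proof and arrived, like Cortes et al.~\cite{cmr-10}, at a bound in
which the two are multiplied. These bounds are uniform over a function class.
They leave open how the number of kernels affects the classifier that MKL
actually returns.

In this paper we answer this question for separable data. For all $p$ and $m$,
and all margins $\gm$ below an absolute constant, the worst-case expected error
of the hard-margin MKL classifier is of order
\begin{equation}\label{eq:rate}
\min\left\{1,\ \frac{D}{m}\ln\left(e+\frac{\min\{p,m\}}{D}\right)\right\},
\qquad\text{where } D=\frac{\ln(e+p\gm^2)}{\gm^2}.
\end{equation}
The upper bound is Theorem~\ref{thm:upper} and the lower bound is
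Theorem~\ref{thm:lower}. The closest earlier work is that of Hanneke and
Kontorovich \cite{hk-26}, who prove the sharp high-probability bound for a
single kernel, and our upper bound builds on their method. For one kernel,
maximising the margin is an optimal way to learn. For many kernels it turns out
to lose a factor $\ln p$, and no more.

\section{Detailed proof}

\subsection{Preliminaries}

The sample $\z=\{(x_i,y_i)\}_{i=1}^m$ is drawn iid from a distribution $\Dcal$
on $\mathcal{Z}=\mathcal{X}\times\{-1,+1\}$, and the \emph{true error} of a
function $f$ is $\err(f)=\Dcal(yf(x)\le0)$. The base kernels
$\kappa_1,\dots,\kappa_p$ have measurable feature maps $\phi_1,\dots,\phi_p$
into separable Hilbert spaces. We always assume $\kappa_j(x,x)\le1$. If the
bound is $R^2$ instead, replace $\gm$ by $\gm/R$.

For a weight vector $w=(w_1,\dots,w_p)$ with one block per kernel, write
\[
f_w(x)=\sum_{j=1}^p\ip{w_j}{\phi_j(x)},\qquad
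\gn{w}=\sum_{j=1}^p\|w_j\|,\qquad \|w\|^2=\sum_{j=1}^p\|w_j\|^2 .
\]
The functions that have norm at most one for some convex combination of the base
kernels form the convex hull of the $p$ unit balls \cite{hsm-11}, that is,
\[
\Fcal=\{f_w : \gn{w}\le1\}.
\]
We say that $\Dcal$ \emph{has margin} $\gm$ if some $f\in\Fcal$ satisfies
$yf(x)\ge\gm$ almost surely. A \emph{margin maximiser} is an $f\in\Fcal$ that
maximises $\min_i y_if(x_i)$.

\begin{definition}[MKL classifier]\label{def:mkl}
A sample is \emph{separable} if some $w$ satisfies $y_if_w(x_i)\ge1$ for all
$i$. In that case the \emph{MKL solution} $\hat w$ minimises $\gn{w}$ under
these constraints, with ties broken by least $\|w\|$. The \emph{empirical
margin} is $\hat\gm=1/\gn{\hat w}$ and the \emph{MKL classifier} is
$\hat f=\hat\gm f_{\hat w}$.
\end{definition}

Each block of a minimiser lies in the span of the corresponding training
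features. The minimisers therefore form a non-empty compact convex set, and
$\hat w$ is unique. The function $\hat f$ is a margin maximiser, and
$\hat\gm\le1$.

The letters $C$ and $c$ denote positive absolute constants that may change from
line to line, and $\asymp$ means equality up to such constants. We put
$[n]=\{1,\dots,n\}$, $s^\pm=\max\{\pm s,0\}$ and
\[
\Lambda(x,n)=x\ln(e+n/x),\qquad D(\gm)=\Lambda(\gm^{-2},p).
\]
The function $\Lambda$ is increasing in both arguments, and multiplying either
argument by $a\ge1$ multiplies $\Lambda$ by at most $a$. With $r=e+p\gm^2$ we
have $\sqrt r\le r/\ln r\le e+p/D(\gm)\le r$, so
\begin{equation}\label{eq:square}
\tfrac12\gm^{-2}\ln^2(e+p\gm^2)\ \le\ \Lambda(D(\gm),p)\ \le\
\gm^{-2}\ln^2(e+p\gm^2).
\end{equation}
Entropy, written $H$, is measured in nats. We use the chain rule and Gibbs'
inequality, which says that $H(Y)\le\EE\ln(1/Q(Y))$ for every probability mass
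function $Q$.

The following ghost-sample argument turns a count into a risk bound.

\begin{lemma}[\cite{hk-26}; see also \cite{h-26}]\label{lem:ghost}
Let a set $A(\z)\subseteq\mathcal{Z}$ be assigned measurably to each $m$-sample,
regardless of its order, and let $M>0$. Suppose that for all $q\le m$ and all
$z_1,\dots,z_{m+q}\in\mathcal{Z}$, at most $e^{M+2q}$ sets $T\subseteq[m+q]$ of
size $q$ satisfy $\{z_i:i\in T\}\subseteq A((z_i)_{i\notin T})$. Then with
probability at least $1-\dt$,
\[
\Dcal(A(\z))\le\frac{e^3\,(M+1+\ln(1/\dt))}{m}.
\]
\end{lemma}
\begin{proof}
Let $q=\lceil M+\ln(1/\dt)\rceil$. If $q>m$ there is nothing to prove.
Otherwise, $\EE[\Dcal(A(\z))^q]$ is the probability that $q$ further examples
all fall in $A(\z)$. By exchangeability it is at most
$e^{M+2q}/\binom{m+q}{q}\le e^{M+2q}(q/m)^q$. Markov's inequality gives
$\PP(\Dcal(A(\z))>e^3q/m)\le e^{M-q}\le\dt$.
\end{proof}

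\subsection{Upper bound for MKL}

We begin with deterministic counting. Fix $n$ examples and put
$\zeta_i=y_i(\phi_1(x_i),\dots,\phi_p(x_i))$, so that
$|\ip{w}{\zeta_i}|\le\gn{w}$. By projecting onto the span of these features, we
may take all the feature spaces to be finite-dimensional. Fix an integer $k\ge1$
and let
\[
B=\sqrt k,\qquad r=e+p/k .
\]
Given positive numbers $\beta_1,\dots,\beta_p$ with $\sum_j\beta_j\le2B$, we
call the convex set
\[
W_\beta=\{w : \gn{w}\le B,\ \|w_j\|\le r\beta_j\text{ for all }j\}
\]
a \emph{cell}. Part (b) of the next lemma is the usual martingale consequence of
uniform convexity \cite{p-75}, applied to a block version of the hypentropy
function of \cite{ghs-20}.

\begin{lemma}\label{lem:cells}
(a) The ball $\{w:\gn{w}\le B\}$ is covered by at most $r^{2k}$ cells.

(b) Every martingale $(M_t)$ on a finite probability space with values in a cell
satisfies
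\[
\sum_t\EE\gn{M_{t+1}-M_t}^2\le12k\ln r .
\]
\end{lemma}
\begin{proof}
(a) Given $w$, let $n_j=\lfloor k\|w_j\|/B\rfloor$ and $\beta_j=B(n_j/k+1/p)$.
Then $\sum_jn_j\le k$, $\sum_j\beta_j\le2B$ and
$\|w_j\|\le B(n_j+1)/k\le r\beta_j$. The number of possible vectors $(n_j)$ is
at most $\binom{p+k}{k}\le(er)^k\le r^{2k}$.

(b) Let $g_j(x)=\int_0^x\arsinh(t/\beta_j)\,dt$ and $G(w)=\sum_jg_j(\|w_j\|)$.
The function $G$ is smooth, and on $W_\beta$ we have
$0\le G\le B\arsinh r\le2B\ln r$. At $\|w_j\|=x$, the Hessian of the $j$th term
has radial eigenvalue $g_j''(x)=(x^2+\beta_j^2)^{-1/2}$ and tangential
eigenvalue $g_j'(x)/x\ge g_j''(x)$. Hence, by the Cauchy--Schwarz inequality,
\[
\ip{h}{\nabla^2G(w)h}\ \ge\ \sum_j\frac{\|h_j\|^2}{\|w_j\|+\beta_j}\ \ge\
\frac{\gn{h}^2}{3B}\qquad(w\in W_\beta).
\]
Taylor's formula and the martingale property give
$\EE G(M_{t+1})-\EE G(M_t)\ge\EE\gn{M_{t+1}-M_t}^2/(6B)$. Now sum over $t$.
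\end{proof}

Our first count makes no use of optimality, and it grows with $n$.

\begin{lemma}\label{lem:count}
Fix $a\in\mathbb{R}$. Consider the sets $T\subseteq[n]$ for which some $w$ with
$\gn{w}\le B$ has $\ip{w}{\zeta_i}\le a$ for $i\in T$ and
$\ip{w}{\zeta_i}\ge a+1$ for $i\notin T$. There are at most
$\exp(27\Lambda(k\ln r,n))$ of them.
\end{lemma}
\begin{proof}
Choose one such vector for each set, and let $T$ be uniform among the sets whose
vector lies in a given cell. Reveal the bits $\mathbb{I}(i\in T)$ in order. Let
$M_i$ be the conditional mean of the chosen vector after $i$ bits. Let $\pi_i$
be the probability, given the earlier bits, of the less likely value of bit $i$.

The two values of bit $i$ give values of $\ip{M_i}{\zeta_i}$ at least $1$ apart.
So the conditional expectation of $\gn{M_i-M_{i-1}}^2$ is at least
$\pi_i(1-\pi_i)\ge\pi_i/2$, and Lemma~\ref{lem:cells}(b) gives
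$\sum_i\EE\pi_i\le24k\ln r$. By Gibbs' inequality with $Q=(\eta,1)/(1+\eta)$,
bit $i$ has conditional entropy at most $\pi_i\ln(1/\eta)+\eta$. Taking
$1/\eta=e+n/(k\ln r)$ yields $H(T)\le25\Lambda(k\ln r,n)$. The choice of the
cell adds at most $2k\ln r$ to the logarithm of the count.
\end{proof}

To remove the dependence on $n$ we must use optimality. For $T\subsetneq[n]$,
let $w_T$ be the MKL solution of the examples outside $T$, when it exists.

\begin{definition}[Critical set]
A set $T$ is \emph{critical} if $w_T$ exists, $\gn{w_T}\le B$ and
$\ip{w_T}{\zeta_i}\le0$ for all $i\in T$.
\end{definition}

For $p=1$, Hanneke and Kontorovich \cite{hk-26} show that there are at most
$e^{8k+2q}$ critical sets of size $q$. They reveal a random critical set one
index at a time, and they choose the index by averaging the dual solutions. An
index that is probably in $T$ is charged to $q$, and any other is charged to a
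drop in the variance of $w_T$. We keep this scheme. The difficulty is that
$\gn{\cdot}$ is flat in the $p$ directions that rescale the blocks. The dual
solutions therefore control the variance only outside a $p$-dimensional
subspace, and this subspace moves as indices are revealed. We deal with this by
a potential that depends on the whole spectrum of the covariance.

Fix a cell $W_\beta$, let $L=4rk\ge4p$, and rescale the blocks by
\[
\tilde w_j=\sqrt{2B/\beta_j}\;w_j,\qquad
\tilde\zeta_{ij}=\sqrt{\beta_j/(2B)}\;\zeta_{ij}.
\]
Then $\ip{\tilde w}{\tilde\zeta_i}=\ip{w}{\zeta_i}$ and
$\|\tilde\zeta_i\|\le1$. Also $\|\tilde w\|^2\le2Br\gn{w}\le L/2$ for
$w\in W_\beta$.

\begin{lemma}\label{lem:index}
Let $T$ be a non-constant random critical set with $w_T\in W_\beta$. Let
$\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the covariance of
$\tilde w_T$, and put $s_i=\ip{w_T}{\zeta_i}-1$. Then there is an index $i$ such
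that
\[
0<\PP(i\in T)<1,\qquad \Delta:=-\EE s_i>0,\qquad \sum_{l>p}\sigma_l\le L\Delta .
\]
\end{lemma}
\begin{proof}
Let $I=\{i:\PP(i\in T)<1\}$ and $\bar w=\EE w_T$. Suppose that $\EE s_i\ge0$ for
all $i\in I$. Then $\bar w$ satisfies the constraints that define $w_T$, for
every possible $T$. So $\gn{w_T}\le\gn{\bar w}\le\EE\gn{w_T}$ for every possible
$T$, and equality must hold. The tie-breaking rule now gives
$\|w_T\|\le\|\bar w\|$ for every possible $T$, which forces $w_T$ to be
constant. This is a contradiction, because $w_T$ determines $T$. We may
therefore choose $i\in I$ to maximise $\Delta=-\EE s_i$, and have $\Delta>0$.
Since $s_i\ge0$ whenever $i\notin T$, we also have $\PP(i\in T)>0$.

By Lagrange duality for linear constraints, each $T$ has multipliers
$\alpha_1,\dots,\alpha_n\ge0$, vanishing on $T$, such that
$\sum_{i'}\alpha_{i'}=\gn{w_T}$ and every block of
$\sum_{i'}\alpha_{i'}\zeta_{i'}$ has norm at most $1$. Let
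$\bar\alpha=\EE\alpha$, which vanishes outside $I$, and let
$u=\sum_{i'}\bar\alpha_{i'}\zeta_{i'}$. Then $\|u_j\|\le1$ for all $j$, and
\begin{equation}\label{eq:gap}
\EE\big[\gn{w_T}-\ip{u}{w_T}\big]
=\sum_{i'\in I}\bar\alpha_{i'}(-\EE s_{i'})\le B\Delta .
\end{equation}
Let $V=\{(t_1u_1,\dots,t_pu_p):t\in\mathbb{R}^p\}$. For $w\in W_\beta$ we have
\begin{align*}
\dist(\tilde w,V)^2
&\le\sum_j\frac{2B}{\beta_j}\,\big\|w_j-\|w_j\|u_j\big\|^2\\
&\le\sum_j\frac{4B\|w_j\|}{\beta_j}\big(\|w_j\|-\ip{u_j}{w_j}\big)\\
&\le4Br\big(\gn{w}-\ip{u}{w}\big).
\end{align*}
The second line uses $\|u_j\|\le1$ and the third uses $\|w_j\|\le r\beta_j$. By
\eqref{eq:gap}, the total variance of $\tilde w_T$ orthogonal to $V$ is at most
$4B^2r\Delta=L\Delta$. As $\dim V\le p$, that variance is at least
$\sum_{l>p}\sigma_l$.
\end{proof}

For a positive semidefinite matrix $\Sigma$ with eigenvalues
$\sigma_1\ge\sigma_2\ge\cdots$, define
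\[
\Psi(\Sigma)=\min_{\tau\ge0}\Psi_\tau(\Sigma),\qquad
\Psi_\tau(\Sigma)=L\tau+\sum_l\Big(\sqrt{\sigma_l+\tau^2}-\tau\Big).
\]
Recall that $S\mapsto\tr S^{1/2}$ is concave and increasing on positive
semidefinite matrices, with gradient $\frac12S^{-1/2}$ when $S$ is invertible.
Hence $\Psi$ is concave and increasing. Also
$0\le\Psi(\Sigma)\le\Psi_{1/2}(\Sigma)\le L/2+\tr\Sigma$.

\begin{lemma}\label{lem:potential}
Let $0\preceq\Gamma\preceq\Sigma$, $\|\zeta\|\le1$ and $v>0$. If
$\ip{\zeta}{\Sigma\zeta}\le v$ and $\sum_{l>p}\sigma_l\le Lv$, then
\[
\Psi(\Sigma)-\Psi(\Sigma-\Gamma)\ge\frac{\ip{\zeta}{\Gamma\zeta}}{2\sqrt{2v}} .
\]
\end{lemma}
\begin{proof}
Since $1-(1+x)^{-1/2}\le\min\{1,x/2\}$ for $x\ge0$, we have for $\tau^2\ge v$
\[
\frac{\partial}{\partial\tau}\Psi_\tau(\Sigma)
=L-\sum_l\left(1-\frac{\tau}{\sqrt{\sigma_l+\tau^2}}\right)
\ge L-p-\frac{Lv}{2\tau^2}>0 .
\]
So $\Psi(\Sigma)=\Psi_\tau(\Sigma)$ for some $\tau$ with $\tau^2\le v$. Put
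$S=\Sigma+\tau^2\mathrm{Id}$, so that $\ip{\zeta}{S\zeta}\le2v$. If $S$ is
invertible, then
\[
\Psi(\Sigma)-\Psi(\Sigma-\Gamma)\ \ge\ \tr S^{1/2}-\tr(S-\Gamma)^{1/2}
\ \ge\ \tfrac12\tr(S^{-1/2}\Gamma).
\]
By the Cauchy--Schwarz inequality,
$\ip{\zeta}{h}^2\le\ip{\zeta}{S^{1/2}\zeta}\ip{h}{S^{-1/2}h}$ for all $h$, and
$\ip{\zeta}{S^{1/2}\zeta}\le\ip{\zeta}{S\zeta}^{1/2}\le\sqrt{2v}$. Applying this
to the eigenvectors of $\Gamma$ gives
$\ip{\zeta}{\Gamma\zeta}\le\sqrt{2v}\,\tr(S^{-1/2}\Gamma)$, as required. If $S$
is singular, bound the difference of traces for $S+\epsilon\,\mathrm{Id}$ and
let $\epsilon\to0$.
\end{proof}

We can now count the critical sets independently of $n$.

\begin{theorem}\label{thm:critical}
There are at most $\exp(1522\,k\ln^2r+2q)$ critical sets of size $q$.
\end{theorem}
\begin{proof}
Let $T$ be uniform among the critical sets of size $q$ whose solution lies in a
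given cell. We reveal $T$ in steps. While the conditional law of $T$ is not a
point mass, apply Lemma~\ref{lem:index} to that law to obtain $i$ and $\Delta$.
Under the same law, put
\[
s=s_i,\qquad \pi=\PP(i\in T),\qquad v=\EE s^2 .
\]
Note that $s\le-1$ if $i\in T$, and $s\ge0$ otherwise. If $\pi>1/2$, call the
step \emph{heavy} and reveal $Y=\mathbb{I}(i\in T)$. If $\pi\le1/2$, call it
\emph{light} and reveal $Y=\lfloor s\rfloor$. In both cases $Y$ is a
non-constant function of $T$. So the process ends, and $H(T)$ is the expected
sum of the entropies $H(Y)$ of its steps.

\emph{Heavy steps.} Here $H(Y)\le\ln2\le2\pi$. An index found to be in $T$ is
never chosen again, so the expected sum of $\pi$ over the heavy steps is at most
$q$.

\emph{The entropy of a light step.} If $Y\ne0$ then $|s|\ge1$ and
$|Y|\le2s^2$. Thus $\EE|Y|\le2v$. Gibbs' inequality with $Q(y)$ proportional to
$(v/(1+v))^{|y|}$ on the integers gives
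\begin{equation}\label{eq:entropy}
H(Y)\ \le\ 2v\ln(1+1/v)+\ln(1+2v)\ \le\ 6v\ln r+\frac{2\sqrt v}{r}.
\end{equation}
Here we used
$\ln(1+1/v)\le2\ln r+\ln(1+1/(r^2v))\le2\ln r+1/(r\sqrt v)$.

\emph{The variance removed by a light step.} Since $\EE s<0$,
\[
\EE[s^2\,\mathbb{I}(Y=0)]\le\EE s^+\le\EE s^-\le\EE[s^2\,\mathbb{I}(Y\ne0)] .
\]
The last term is therefore at least $v/2$, and also $\Delta\le\EE s^-\le v$. Let
$\bar s=\EE[s\mid Y]$. For a given $Y\ne0$, the possible values of $s$ have one
sign, are at least $1$ in absolute value and differ by less than $1$. So
$|\bar s|\ge|s|/2$ when $Y\ne0$, and $\EE\bar s^2\ge v/8$. Moreover $\bar s<0$
with probability $\pi\le1/2$, so
$\Delta^2\le(\EE\bar s^-)^2\le\frac12\EE\bar s^2$. Hence
\begin{equation}\label{eq:variance}
\Var\bar s=\EE\bar s^2-\Delta^2\ge v/16 .
\end{equation}

\emph{Two bounds on the light steps.} The successive conditional means $M_t$ of
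$w_T$ form a martingale in the cell. In a light step
$\EE\gn{M_{t+1}-M_t}^2\ge\Var\bar s$. By \eqref{eq:variance} and
Lemma~\ref{lem:cells}(b),
\begin{equation}\label{eq:sumv}
\EE\sum_{\rm light}v\le192\,k\ln r .
\end{equation}
Next, let $\Sigma$ and $\Sigma'$ be the conditional covariances of $\tilde w_T$
before and after a step. Then $\EE\Sigma'=\Sigma-\Gamma$, where $\Gamma$ is the
covariance of $\EE[\tilde w_T\mid Y]$. Thus
$\EE\Psi(\Sigma')\le\Psi(\Sigma-\Gamma)\le\Psi(\Sigma)$ in every step. In a
light step,
\[
\ip{\tilde\zeta_i}{\Sigma\tilde\zeta_i}=\Var s\le v,\qquad
\sum_{l>p}\sigma_l\le L\Delta\le Lv,\qquad
\ip{\tilde\zeta_i}{\Gamma\tilde\zeta_i}=\Var\bar s\ge v/16 .
\]
By Lemma~\ref{lem:potential}, the potential then drops by at least $\sqrt v/46$
in expectation. It starts at no more than $L/2+\tr\Sigma\le L$ and is never
negative, so
\begin{equation}\label{eq:sumroot}
\EE\sum_{\rm light}\sqrt v\le46L=184\,rk .
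\end{equation}

Putting these together,
\begin{align*}
H(T)&\le2q+6\ln r\cdot\EE\sum_{\rm light}v+\frac2r\,\EE\sum_{\rm light}\sqrt v\\
&\le2q+1152\,k\ln^2r+368\,k .
\end{align*}
The first line is the bound on the heavy steps together with
\eqref{eq:entropy}, and the second follows from \eqref{eq:sumv} and
\eqref{eq:sumroot}. The cell accounts for $e^{H(T)}$ critical sets, and
$e^{2k\ln r}$ cells suffice. As $\ln r\ge1$, the theorem follows.
\end{proof}

This gives the following risk bound, which makes no assumption on $\Dcal$.

\begin{theorem}\label{thm:upper}
Fix $p$ base kernels, a distribution $\Dcal$ and $\dt\in(0,1)$. With probability
at least $1-\dt$, if the $m$-sample is separable, then the MKL classifier
satisfies
\[
\err(\hat f)\ \le\ \frac Cm\left[D(\hat\gm)
\ln\left(e+\frac{\min\{p,m\}}{D(\hat\gm)}\right)+\ln\frac1\dt\right]
\ \le\ \frac Cm\left[\frac{\ln^2(e+p\hat\gm^2)}{\hat\gm^2}+\ln\frac1\dt\right].
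\]
\end{theorem}
\begin{proof}
For each integer $k\ge1$, let $A_k(\z)=\{(x,y):y\hat f(x)\le0\}$ if $\z$ is
separable with $\hat\gm^{-2}\le k$, and let $A_k(\z)$ be empty otherwise. The
sets counted in Lemma~\ref{lem:ghost} are then the critical sets of size $q$
among $n=m+q\le2m$ examples. Write $D_k=k\ln r=D(k^{-1/2})$. By
Lemma~\ref{lem:count} with $a=0$, the logarithm of their number is at most
$54\Lambda(D_k,m)$. By Theorem~\ref{thm:critical} and \eqref{eq:square}, it is
also at most $3044\Lambda(D_k,p)+2q$.

So Lemma~\ref{lem:ghost} applies with $M=3044\Lambda(D_k,\min\{p,m\})$. Use it
with confidence parameter $\dt e^{-k}$ and take a union bound over $k$. With
probability at least $1-\dt$, the choice $k=\lceil\hat\gm^{-2}\rceil$ gives
\begin{align*}
\err(\hat f)&\le\frac{e^3}{m}
\Big[3044\Lambda(D_k,\min\{p,m\})+1+k+\ln(1/\dt)\Big]\\
&\le\frac Cm\Big[\Lambda(D(\hat\gm),\min\{p,m\})+\ln(1/\dt)\Big],
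\end{align*}
where the second line uses $k\le2\hat\gm^{-2}$, and hence
$1\le k\le D_k\le2D(\hat\gm)$. The second form of the bound follows from
\eqref{eq:square}.
\end{proof}

\begin{corollary}\label{cor:sparse}
With probability at least $1-\dt$, if the sample is separable and $d$ is the
number of non-zero blocks of $\hat w$, then
\[
\err(\hat f)\le\frac Cm
\left[\frac1{\hat\gm^2}+d\ln\frac{ep}{d}+\ln\frac1\dt\right].
\]
\end{corollary}
\begin{proof}
If $J$ is the set of non-zero blocks, then $\hat w$ is also the MKL solution for
the kernels in $J$ alone. Apply Theorem~\ref{thm:upper} to every non-empty
$J\subseteq[p]$, with confidence parameter $\dt2^{-|J|}/\binom{p}{|J|}$. Then
use $\binom pd\le(ep/d)^d$ and $\ln^2(e+d\hat\gm^2)\le e+d\hat\gm^2$.
\end{proof}

\subsection{Lower bound for MKL}

As in the lower bounds for voting classifiers in \cite{gklmn-19,gkl-20}, we use
a distribution with many light points, some of which the sample misses. Those
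papers show that \emph{some} large-margin classifier has a large error. We must
force the margin maximiser to have one. To do this we give all the features the
same sum over the light points. The margin on the sample can then be raised only
by lowering the function on the missed points.

We first need a small set of sign vectors whose convex hull contains a cube.
Results of this kind are known \cite{lprt-05}, and we include a short proof.

\begin{lemma}\label{lem:cube}
Let $k,b\ge1$ be integers, $n=kb$ and $\theta=1/(2\sqrt k)$. There is a set
$\Gcal\subseteq\{-1,1\}^n$ with $|\Gcal|\le100k2^b$ and
$[-\theta,\theta]^n\subseteq\con(\Gcal)$.
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_{100k}$ be independent and uniform in $\{-1,1\}^k$.
Symmetrisation and the contraction inequality for Rademacher averages
\cite{lt-91} give
\[
\EE\sup_{\|v\|=1}\left(\EE|\ip{\xi_1}{v}|
-\frac1{100k}\sum_i|\ip{\xi_i}{v}|\right)
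\le\frac{2}{100k}\,\EE\Big\|\sum_i\xi_i\Big\|\le\frac15 .
\]
By Khintchine's inequality \cite{sz-76}, $\EE|\ip{\xi_1}{v}|\ge\|v\|/\sqrt2$. So
we can fix the $\xi_i$ in such a way that the average of $|\ip{\xi_i}{v}|$ over
$i$ is at least $\|v\|/2$ for all $v\in\mathbb{R}^k$. Let $\Gcal$ consist of the
vectors $(\epsilon_1\xi_i,\dots,\epsilon_b\xi_i)$ with $i\le100k$ and
$\epsilon\in\{-1,1\}^b$. For $v=(v_1,\dots,v_b)\in(\mathbb{R}^k)^b$,
\[
\max_{g\in\Gcal}\ip{g}{v}=\max_i\sum_{l=1}^b|\ip{\xi_i}{v_l}|
\ge\frac12\sum_{l=1}^b\|v_l\|\ge\theta\|v\|_1 .
\]
Thus the support function of $\con(\Gcal)$ dominates that of the cube.
\end{proof}

The next lemma will stop the maximiser from concentrating its negative values on
a few points.

\begin{lemma}\label{lem:tail}
Let $\z\mapsto f_\z\in\Fcal$ be a measurable rule that ignores the order of the
sample and satisfies $y_if_\z(x_i)\ge0$ for all $i$. For each $s\in(0,1]$, with
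probability at least $1-\exp(-4/s^2)$,
\[
\Dcal\big(yf_\z(x)\le-s\big)\le C\,\Lambda(D(s),m)/m .
\]
\end{lemma}
\begin{proof}
Let $A(\z)=\{(x,y):yf_\z(x)\le-s\}$. Apply Lemma~\ref{lem:count} with
$k=\lceil s^{-2}\rceil$ and $a=-1$ to the weight vectors of the functions
$f_\z/s$. It shows that Lemma~\ref{lem:ghost} holds with
$M=108\Lambda(D(s),m)$. Finally, $1+4/s^2\le5\Lambda(D(s),m)$.
\end{proof}

\begin{theorem}\label{thm:example}
Let $k,b,n,\theta$ be as in Lemma~\ref{lem:cube}, and let $N$ be a power of two
with $64\le N\le2^b$. Suppose that $0<\gm\le\theta/1280$, $p\ge100k4^b$ and
$m\ge nN\ln N$. Then there are $p$ base kernels of rank one and a distribution
with margin $\gm$ such that, with probability at least $1/8$, every margin
maximiser $f$ satisfies
\[
\err(f)\ge c\,\frac{n\ln N}{m}.
\]
\end{theorem}
\begin{proof}
\emph{The kernels.} Let $\Omega=\mathbb{Z}_2^{\log_2N}$ and
$U=[n]\times\Omega$. We view $U$ as $n$ rows of $N$ points. The input space is
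$U$ together with one more point $x_0$, and every label is $+1$. For each
$g\in\Gcal$ and each character $\chi:\Omega\to\{-1,1\}$, let
$h_{g,\chi}(a,\omega)=g_a\chi(\omega)$, and let $\bar h_{g,\chi}$ be its average
over $U$. Define the real-valued feature
\[
\phi_{g,\chi}=\gm+\tfrac14\big(h_{g,\chi}-\bar h_{g,\chi}\big)\ \text{ on }U,
\qquad\phi_{g,\chi}(x_0)=1 .
\]
These features are bounded by $1$, and they define $p_0\le100k4^b$ kernels. We
repeat kernels to reach $p$, which does not change $\Fcal$. Every feature has
average $\gm$ over $U$, so
\begin{equation}\label{eq:budget}
\sum_{x\in U}f(x)\le\gm|U|\qquad\text{for all }f\in\Fcal .
\end{equation}

Let $E\subseteq U$ contain at most one point of each row. For a character
$\chi$, define $v^\chi\in[-\theta,\theta]^n\subseteq\con(\Gcal)$ by
$v^\chi_a=-\theta\chi(\omega_a)$ if $(a,\omega_a)\in E$, and $v^\chi_a=0$ if $E$
misses row $a$. By orthogonality, the average of $v^\chi_a\chi(\omega)$ over
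$\chi$ is $-\theta\,\mathbb{I}((a,\omega)\in E)$. This function of $(a,\omega)$
is therefore a convex combination of the $h_{g,\chi}$. Hence $\Fcal$ contains
the function
\begin{equation}\label{eq:fE}
f_E(x)=\gm+\frac\theta4\left(\frac{|E|}{|U|}-\mathbb{I}(x\in E)\right)
\quad(x\in U),\qquad f_E(x_0)=1 .
\end{equation}

\emph{The distribution.} Give each point of $U$ the mass $\nu$ defined by
$(1-\nu)^m=1/N$. Then $(\ln N)/(2m)\le\nu\le(\ln N)/m$, so $\nu|U|\le1$. Give
the remaining mass to $x_0$. The function $f_\emptyset$ shows that this
distribution has margin $\gm$.

Let $T$ be the set of points of $U$ that the sample misses. Let $t$ be the
number of rows that meet $T$, and let $m'$ be the number of draws that fall in
$U$. Consider the events
\begin{equation}\label{eq:events}
t\ge n/4,\qquad |T|\le20n,\qquad m'\ge m_0:=\tfrac14|U|\ln N .
\end{equation}
By inclusion--exclusion, a row meets $T$ with probability at least
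$1-\binom N2(1-2\nu)^m\ge1/2$. As $t\le n$, the first event has probability at
least $1/3$. Since $\EE|T|=n$, the second fails with probability at most $1/20$.
Since $m'$ is binomial with mean at least $2m_0$, Chebyshev's inequality shows
that the third fails with probability at most $2/m_0\le1/20$.

\emph{The maximiser has a large negative part.} For each sample let $f$ be a
margin maximiser of least true error, chosen as a function of the set of sampled
points. It suffices to prove the bound for this $f$. Assume \eqref{eq:events},
and let $E$ contain one point of $T$ from each of the $t$ rows. Comparison with
\eqref{eq:fE} shows that $f\ge\gm+\theta t/(4|U|)$ on $U\setminus T$. Therefore
\begin{align*}
\sum_{x\in T}f(x)
&\le\gm|U|-(|U|-|T|)\left(\gm+\frac{\theta t}{4|U|}\right)\\
&=\gm|T|-\left(1-\frac{|T|}{|U|}\right)\frac{\theta t}{4}\\
&\le20\gm n-\frac{\theta n}{32}.
\end{align*}
The first line uses \eqref{eq:budget}, and the third uses \eqref{eq:events} and
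$N\ge64$. As $\gm\le\theta/1280$, we obtain
\begin{equation}\label{eq:negative}
\sum_{x\in U}f(x)^-\ge\theta n/64 .
\end{equation}

\emph{The negative part is spread out.} For $l\ge1$ let $s_l=2^l\theta$, and let
$n_l$ be the number of points of $U$ at which $f\le-s_l$. If $s_l>1$ then
$n_l=0$. Otherwise, since $b\ge6$,
\[
D_l:=s_l^{-2}\ln(e+p_0s_l^2)\le4^{1-l}k\ln(e+25\cdot4^{b+l})
\le16\,l\,4^{-l}n .
\]
Condition on a value $m'\ge m_0$. The draws in $U$ are then iid uniform, and $f$
is a function of them that is non-negative on them. Apply Lemma~\ref{lem:tail}
to these draws and the $p_0$ kernels, at every level $s_l\le1$. The total
failure probability is at most $\sum_{i\ge0}\exp(-4\cdot4^i)\le1/20$. Outside
this event, for all such $l$,
\[
n_l\ \le\ C|U|\,\frac{\Lambda(D_l,m')}{m'}
\ \le\ \frac{C\,\Lambda(D_l,m_0)}{\ln N}
\ \le\ \frac{C\,l\,4^{-l}n\ln(e+4^lN^2)}{\ln N}
\ \le\ C\,l^2\,4^{-l}n .
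\]
The second inequality holds because $\Lambda(D_l,x)/x$ is decreasing in $x$. The
third uses the bound on $D_l$ and $m_0\le nN^2$.

The points at which $f\le-s_{l_0}$ thus contribute at most
\[
\sum_{l\ge l_0}2s_ln_l\le C\theta n\sum_{l\ge l_0}l^22^{-l}
\]
to the sum in \eqref{eq:negative}. Choose the absolute constant $l_0$ so that
this is at most $\theta n/128$. Every other point contributes less than
$2^{l_0}\theta$, so $f<0$ on at least $2^{-l_0}n/128$ points of $U$. Each has
mass at least $(\ln N)/(2m)$. All the events used hold together with probability
at least $1/3-3/20>1/8$.
\end{proof}

It remains to choose the parameters.

\begin{theorem}\label{thm:lower}
Let $0<\gm\le1/4000$ and $p,m\ge1$. There are $p$ base kernels and a
distribution with margin $\gm$ such that, with probability at least $1/8$, the
MKL classifier satisfies
\[
\err(\hat f)\ \ge\ c\min\left\{1,\ \frac{D(\gm)}{m}
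\ln\left(e+\frac{\min\{p,m\}}{D(\gm)}\right)\right\}.
\]
For $m\ge p$, the right-hand side is of order
$\min\{1,\ln^2(e+p\gm^2)/(\gm^2m)\}$.
\end{theorem}
\begin{proof}
Let $k=\lfloor(2560\gm)^{-2}\rfloor\ge2$, so that $k\asymp\gm^{-2}$ and
$\gm\le\theta/1280$. If $p\ge400k$, let $b$ be the largest integer with
$100k4^b\le p$. Otherwise let $b=1$. In both cases $b\asymp\ln(e+p\gm^2)$ and
$n=kb\asymp D(\gm)$. With $K=\min\{2^b,\sqrt{m/n}\}$, it follows that
\begin{equation}\label{eq:K}
\ln\left(e+\frac{\min\{p,m\}}{D(\gm)}\right)\le C\ln(e+K).
\end{equation}
If $K\ge64$, apply Theorem~\ref{thm:example} with $N$ the largest power of two
not exceeding $K$. The claim follows from \eqref{eq:K}.

If $K<64$, then by \eqref{eq:K} we only need an error of $c\min\{1,n/m\}$, and
the usual shattering argument provides it. There are kernels on $[n]$ for which
$\Fcal$ realises every labelling with margin $\gm$. If $p\ge400k$, use the
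features $a\mapsto g_a$ for $g\in\Gcal$. Otherwise $n=k$, and we use $p$ copies
of the identity kernel. Give $n-1$ of the points mass $\nu=\min\{1/n,1/(2m)\}$
each, and give the rest to the last point. Each of the $n-1$ points is missed
with probability at least $1/2$. For a uniformly random labelling, and hence for
some fixed one, $\hat f$ errs on at least $(n-1)/4$ of them in expectation. With
probability at least $1/7$ it then errs on at least $(n-1)/8$ of them, which
gives $\err(\hat f)\ge n\nu/16$.

The last statement follows from \eqref{eq:square}.
\end{proof}

If $\Dcal$ has margin $\gm$, then $\hat\gm\ge\gm$ and $D(\hat\gm)\le D(\gm)$
almost surely. Integrating Theorem~\ref{thm:upper} over $\dt$ and comparing with
Theorem~\ref{thm:lower} therefore proves \eqref{eq:rate}.

\section{Discussion}

For a classifier with margin $\gm$ on every training example, the corrected
bound of \cite{hsm-11} reads
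\[
\err(f)\le\frac1\gm\left[\frac{2}{\sqrt m}+\sqrt{\frac{8\ln p}{m}}\right]
+3\sqrt{\frac{\ln(2/\dt)}{2m}} .
\]
With one kernel, the margin maximiser satisfies the square of this bound, up to
a constant \cite{hk-26}. One might therefore expect MKL to achieve
$\ln p/(\gm^2m)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that for
$\gm^{-3}\le p\le m$ its worst-case error is of order $\ln^2p/(\gm^2m)$. The
second logarithm is a cost of maximising the margin. Indeed, online algorithms
for the norm $\gn{\cdot}$ \cite{kst-12}, updated only on mistakes, make
$O(\gm^{-2}\ln(ep))$ mistakes. Littlestone's conversion \cite{li-89} then gives
a classifier with a single logarithm in its risk. At the other extreme,
Theorem~\ref{thm:upper} shows that up to $\gm^{-2}$ kernels cost only a constant
factor more than one.

At the end of \cite{hsm-11} it is suggested that the margin can be partly
separated from the number of kernels by paying for the $d$ active kernels, as in
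the sparse bound of \cite{hs-11}. Corollary~\ref{cor:sparse} achieves this for
the MKL classifier at the rate $1/m$, with no logarithm on the margin term.

With kernels of rank one, $\Fcal$ is the class of voting classifiers over $p$
base functions and their negations. The best uniform bound for voting
classifiers, due to Larsen and Schalburg \cite{ls-25} (see also \cite{h-26}), is
in the separable case
\[
\err(f)\le\frac Cm\left[\frac{\ln p}{\gm^2}\,
\ln\frac{\gm^2m}{\ln p}+\ln\frac e\dt\right].
\]
It is tight for the worst large-margin classifier even when $m$ is exponential
in a power of $p$ \cite{gkl-20}. AdaBoost with an adversarial weak learner also
pays a logarithm of $m$ \cite{hlr-23}. Gr{\o}nlund et al.~\cite{gklmn-19} asked
whether particular algorithms avoid this factor, and algorithms designed for the
purpose do \cite{lr-22}. For the exact margin maximiser, stable compression
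\cite{bhmz-20} removes it at a cost linear in $p$. Theorem~\ref{thm:upper} shows
that $m$ can simply be replaced by $\min\{p,m\}$ inside the logarithm.
Theorem~\ref{thm:example} shows that this is sharp for base functions with
values in $[-1,1]$.

Theorem~\ref{thm:example} holds for every margin maximiser, but the upper bound
needs some restriction on how ties are broken. To see this, let $p$ be a large
multiple of $4$. A random choice gives $N=\lceil e^{cp}\rceil$ sets
$A\subseteq[p]$ of size $p/4$ whose pairwise intersections have size at most
$p/10$. Take these sets as inputs of mass $1/(2N)$ each, add a point $x_0$ of
mass $1/2$, and label everything $+1$. Let $\phi_j(x_0)=1/5$, and let
$\phi_j(A)=-1$ if $j\in A$ and $\phi_j(A)=1$ otherwise. The average of all the
features has margin $1/5$. With $m=\lfloor N\ln N\rfloor$, the sample contains
$x_0$ and misses some $A$ with high probability. The average of $\phi_j$ over
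$j\in A$ then attains the maximal margin $1/5$ and misclassifies $A$. Its error
is of order $p/m$.

Our results concern the hard-margin problem without an offset, and we have not
tried to optimise the constants. We do not know the exact order of the risk of
soft-margin MKL on noisy data.

\end{document}
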